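\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\Prf}{\par\noindent{\bf Proof: }}
\newcommand{\qedbox}{\hfill$\blacksquare$\par\bigskip}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\head}[1]{\par\bigskip\noindent{\bf #1}}

\title{Constrained Cost-Coupled Stochastic Games with Zero Slater Margin:
Existence of an Equilibrium Is Not Arithmetical}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study constrained stochastic games in which each player controls and
privately observes a finite Markov chain, and the players interact through
time-average costs and constraints. Altman et al.\ obtained a stationary Nash
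equilibrium under ergodicity and a strong Slater condition with margin
$\eta>0$. We consider the margin $\eta=0$: all transition probabilities are
positive, and each player has an action that meets her constraints with
equality whatever the others do. The existence of an exact equilibrium in
history-dependent policies is then $\Pi^0_2$-hard for two players and
$\Pi^0_{n+1}$-hard for $2n+4$ players. With an unbounded number of players it
is thus at least as hard as true arithmetic. If deviations are evaluated by the
lower limit of their average cost, existence is $\Sigma^1_1$-complete already
for two players, and there is a line segment of games on which those with such
an equilibrium form a non-Borel set.
\end{abstract}

\section{Introduction}

In a cost-coupled stochastic game every player runs a Markov decision process
of her own. She neither affects nor observes the processes of the others. Their
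states and actions do enter the average cost that she minimizes, as well as the
average costs that she must keep below given bounds.

Altman, Avrachenkov, Bonneau, Debbah, El-Azouzi and Menasche \cite{AAB} proved
the existence of a stationary equilibrium in such games when the chains are
ergodic and each player can guarantee her constraints with a margin $\eta>0$.
They remark that the semicontinuity on which their proof rests may fail without
the margin. One would like to replace their sufficient condition by one that is
also necessary, allowing non-stationary policies where needed.

We show how far out of reach such a condition is. Our games have the following
features:
\begin{enumerate}
\item All transition probabilities are positive, and only one player has more
than one state.
\item Each player can guarantee her constraints, with margin zero, by repeating
a single action.
\item Consequently, raising all the bounds by any positive amount produces a
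game to which the theorem of \cite{AAB} applies.
\end{enumerate}
We translate every sentence of first-order arithmetic into a game of this kind
that has an equilibrium if and only if the sentence is true. So no algorithm
decides existence, and neither does any criterion built from a fixed number of
nested limits, suprema and infima of computable sequences.

In that result the number of players grows with the number of quantifiers. We
obtain more for {\it strong} equilibria, in which no feasible deviation gains
even along a subsequence of horizons. For two players their existence is
$\Sigma^1_1$-complete, and it is not a Borel property of the cost table.

\head{Related work.}
Existence theorems for constrained stochastic games usually assume some form of
strict feasibility \cite{AS,AAB,DP}. Under the assumptions of \cite{AAB},
stationary equilibria were characterized by a mathematical program in
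\cite{SH}. The instability of a single constrained decision process without
strict feasibility is studied in \cite{AG}. That a constrained game may have no
equilibrium at all is known; see \cite[Proposition B.1]{JK} for a static
example.

The closest lower bound is due to Ummels and Wojtczak \cite{UW}. They proved
that the existence of a Nash equilibrium is undecidable in multi-player
concurrent limit-average games. Those games have a jointly controlled public
state, observed actions and absorbing states, none of which is available here.
Undecidability is also known for the value of unobserved decision processes
\cite{MHC}, even ergodic ones \cite{CLSZ}. Hardness beyond arithmetic is known
for objectives written in probabilistic temporal logic \cite{BBFK}. We know of
no earlier non-arithmetical lower bound for equilibria of finite stochastic
games with average costs.

We borrow several ideas. The simulation of machines by piecewise affine maps is
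standard \cite{KCG,BBKPT}. So is the passage from a recurrence condition to
$\Sigma^1_1$-hardness \cite{Harel}, and we use the classical binary odometer. A
game without equilibrium is used in \cite{UW} to exclude unwanted play. The new
ingredients are a constraint that turns exponentially small errors of
computation into large gains for a deviator, and the use of equilibrium costs
to pass an oracle from one pair of players to the next.

\section{The model and main results}

We use the model of \cite{AAB}. Player $i\in\{1,\dots,N\}$ has
\begin{itemize}
\item a finite state space ${\bf X}_i$ and a finite action set ${\bf A}_i$, all
actions being available in all states;
\item transition probabilities ${\cal P}^i_{xay}$, with $x,y\in{\bf X}_i$ and
$a\in{\bf A}_i$, and an initial distribution;
\item immediate costs $c_i^0,\dots,c_i^{B_i}$, which are functions of the
states and actions of all players;
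\item bounds $V_i^1,\dots,V_i^{B_i}$.
\end{itemize}
The game is {\it rational} if all these numbers are rational.

\head{Policies.}
A policy $u_i$ chooses the action $A_i^t$ at random, given the player's own
states up to time $t$ and her own earlier actions. Initial states and
randomizations are independent. Hence under every multi-policy $u$ the
processes $(X_i^t,A_i^t)_{t\ge1}$ of different players are independent. We
write $[u_{-i}|v_i]$ for $u$ with $u_i$ replaced by $v_i$.

\head{Costs and constraints.}
Put
\[
C_T^{i,j}(u)=\frac1T\sum_{t=1}^T E^u c_i^j(X^t,A^t),\qquad
C^{i,j}(u)=\limsup_{T\to\infty}C_T^{i,j}(u).
\]
We call $u$ {\it $i$-feasible} if $C^{i,j}(u)\le V_i^j$ for $1\le j\le B_i$,
and {\it feasible} if this holds for every $i$.

\begin{definition}
A feasible $u$ is an {\rm equilibrium} if
$C^{i,0}(u)\le C^{i,0}([u_{-i}|v_i])$ for all $i$ and all $v_i$ such that
$[u_{-i}|v_i]$ is $i$-feasible. It is a {\rm strong equilibrium} if, for the
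same $i$ and $v_i$,
\[
C^{i,0}(u)\le\liminf_{T\to\infty}C_T^{i,0}([u_{-i}|v_i]).
\]
\end{definition}
The first notion is the constrained Nash equilibrium of \cite{AAB}. The word
``strong'' refers to strong average optimality; no coalitions are involved.

\head{Assumptions.}
We call a game {\it borderline} if it satisfies the following.
\begin{itemize}
\item \underline{(A1) Positivity:} All transition probabilities are positive.
\item \underline{(A2) Slater condition with zero margin:} All bounds $V_i^j$
are $0$. Each player has a {\it safe} action, for which
$c_i^1,\dots,c_i^{B_i}$ vanish regardless of the states and of the other
players' actions.
\end{itemize}

A $\Pi^0_n$ sentence consists of $n$ alternating quantifiers over the integers,
the first universal, followed by a decidable predicate. A set is
{\it arithmetical} if it is defined by a formula of this form. It is
$\Sigma^1_1$ if one existential quantifier over sequences of integers is
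allowed in front. Hardness refers to computable many-one reductions; see
\cite{Rogers}.

\begin{thm}\label{arith}
(i) From a $\Pi^0_2$ sentence one can compute a rational borderline game, with
two players and one constraint per player, that has an equilibrium if and only
if the sentence is true.

\noindent(ii) From $n\ge1$ and a $\Pi^0_{n+1}$ sentence one can compute a
rational borderline game, with $2n+4$ players and at most two constraints per
player, that has an equilibrium if and only if the sentence is true. Hence the
set of rational borderline games that have an equilibrium is not arithmetical.
\end{thm}

\begin{thm}\label{analytic}
(i) There is a family $\Gamma_\theta$, $\theta\in[0,1]$, of two-player
borderline games with one constraint per player, such that
\[
\Theta=\{\theta:\Gamma_\theta\mbox{ has a strong equilibrium}\}
\]
is not Borel and $\Theta\cap\mathbb Q$ is $\Sigma^1_1$-complete. All the data
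are rational and independent of $\theta$, except that $c_2^0=c+\theta c'$ with
rational tables $c,c'$.

\noindent(ii) Among rational games satisfying (A1), those that have an
equilibrium form a $\Sigma^1_1$ set, and so do those that have a strong
equilibrium.
\end{thm}

\begin{corollary}\label{cor}
For each $n$, some rational borderline game has equilibria but none that is
computable from the $n$th Turing jump $\emptyset^{(n)}$. Some rational
two-player borderline game has strong equilibria but none that is
hyperarithmetical.
\end{corollary}

\begin{remark}{\rm
(i) Replace the bounds $0$ in a borderline game by any $\eta>0$. The safe
actions then give the strong Slater condition, and \cite[Theorem 2.1]{AAB}
gives a stationary equilibrium. It is strong. Indeed, by (A1) the laws of the
opponents' states converge, so every limit point of the state-action
frequencies of a feasible deviation is feasible for the best-response linear
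program of \cite{AAB}.

\noindent(ii) We quote \cite{AAB} only under (A1). Aperiodicity does matter
there: a one-state player who wants to match an opponent's deterministically
alternating state has no stationary optimal response.
}\end{remark}

\section{Proof of main results}

One player, the operator, will write a computation in her mixed actions.
Another, the inspector, can buy reductions of her own cost at a price that is
charged to her constraint. She earns the budget for this by betting on errors
in the computation. We first set up this game and then supply the computations.

For a bounded sequence $(b_t)$ write $\av{b}_T=\frac1T\sum_{t\le T}b_t$, and
call $b$ {\it null} if $\av{|b|}_T\to0$. All norms are maximum norms. We put
$\mathbb N=\{1,2,\dots\}$ and code a set $S\subset\mathbb N$ by the number
$[S]=\sum_{e\in S}2\cdot3^{-e}\in[0,1]$.

\head{Systems and the operator.}
A {\it system} is a finite family of nonempty rational polytopes
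$R_\ell\subset[0,1]^d\times[0,1]^d$, indexed by {\it labels} $\ell$. A
{\it path} is any sequence $(\ell_t,\xi_t,\xi'_t)_{t\ge1}$ with
$(\xi_t,\xi_t')\in R_{\ell_t}$. Its {\it jumps} are $J_1=0$ and
$J_t=\|\xi_t-\xi'_{t-1}\|$ for $t\ge2$.

The actions of the {\it operator} include the {\it moves} $(\ell,\nu,\nu')$,
where $(\nu,\nu')$ is a vertex of $R_\ell$. She may have further actions; these
have no label and have $\nu=\nu'=0$. Her state space is a copy of her action
set ${\bf A}$, her initial state is uniform, and
\[
{\cal P}_{xay}=\tfrac12\one\{y=a\}+\tfrac1{2|{\bf A}|}.
\]
Let $\bar\nu'$ be the average of $\nu'$ over ${\bf A}$, and put
$\Delta(x,a)=\nu(a)-2\nu'(x)+\bar\nu'$. Write $\nu_t,\nu_t',\Delta_t$ for the
values of $\nu,\nu'$ at her action at time $t$ and of $\Delta$ at her
state-action pair. Under every policy,
\begin{equation}\label{delta}
E\Delta_t=E\nu_t-E\nu'_{t-1},\qquad t\ge2 .
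\end{equation}
She {\it plays} a given path if at each time $t$ she ignores her history and
randomizes over the moves with label $\ell_t$, with mean $(\xi_t,\xi_t')$.
Every path can be played. All other players will have a single state.

\begin{proposition}\label{extract}
Fix a multi-policy. Suppose that at each time $t$, with probability at least
$1-\epsilon_t$, the operator makes a move and a given other player names its
label. Then there is a path such that
\[
\|E\Delta_t-(\xi_t-\xi'_{t-1})\|\le\epsilon_t+\epsilon_{t-1}\quad(t\ge2),
\qquad |E\phi(\nu_t)-\phi(\xi_t)|\le D\epsilon_t
\]
for every affine $\phi$ that maps $[0,1]^d$ into an interval of length $D$.
\end{proposition}

\Prf
Let $\ell_t$ be a most likely label of the operator at time $t$. By
independence, its probability is at least that of the two players agreeing,
hence at least $1-\epsilon_t$. Let $(\xi_t,\xi_t')\in R_{\ell_t}$ be the
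conditional mean of $(\nu_t,\nu_t')$ given this label, or any point of
$R_{\ell_t}$ if the label has probability zero. The conditioning discards an
event of probability at most $\epsilon_t$. With (\ref{delta}), this gives both
bounds.
\qedbox

\head{The two-player game.}
A {\it test} for a system consists of finitely many affine {\it penalties}
$r:[0,1]^d\to[-1,1]$, among them the zero function, and finitely many affine
{\it prices} $\gamma:[0,1]^d\to[0,1]$. Along a path, put
\[
\rho_t=\max_r r(\xi_t)\ge0,\qquad g_t=\min_\gamma\gamma(\xi_t).
\]
A {\it plan} for the path is a sequence $\tau_t\in[0,1]$ with
$\limsup_T\av{\tau g-J}_T\le0$. The path is {\it stable} if
$\liminf_T\av{\tau+\rho}_T=0$ for every plan. It is {\it strongly stable} if
$\tau+\rho$ is null for every plan.

Player 1 is the operator, with two further actions, {\it quit} and {\it idle}.
Player 2, the {\it inspector}, either {\it announces} a label or makes an
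{\it inspection} $(b,r,\gamma,\tau)$. Here $b$ is a signed unit coordinate
vector of $\mathbb R^d$, $r$ is a penalty, $\gamma$ is a price and
$\tau\in\{0,1\}$.

The operator has $c_1^0=\one\{\mbox{quit}\}$. Her constraint cost $c_1^1$
equals $1$ if she idles while player 2 inspects, or if she makes a move whose
label player 2 does not announce. Otherwise it is $0$. Both costs of the
inspector vanish when she announces. When she inspects, they are
\begin{align*}
c_2^0&=-r(\nu)-\tau+3\cdot\one\{\mbox{quit}\}-3\cdot\one\{\mbox{idle}\},\\
c_2^1&=\tau\gamma(\nu)-b\cdot\Delta-3\cdot\one\{\mbox{idle}\}.
\end{align*}
Both bounds are $0$. Quitting and announcing are safe, so the game is
borderline.

\begin{proposition}\label{two}
This game has an equilibrium if and only if there is a stable path. It has a
strong equilibrium if and only if there is a strongly stable path.
\end{proposition}

\Prf
Given a path, let the operator play it and let the inspector announce $\ell_t$.
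All costs are $0$, which the operator cannot improve on. Consider a feasible
deviation of the inspector, and let $\tau_t$ be the probability that she
inspects with $\tau=1$ at time $t$. By independence and (\ref{delta}), for
$t\ge2$,
\[
Ec_2^1\ge\tau_tg_t-J_t,\qquad Ec_2^0\ge-\rho_t-\tau_t .
\]
So $(\tau_t)$ is a plan. The upper limit of her average cost is therefore
nonnegative if the path is stable. So is the lower limit if the path is
strongly stable.

Conversely, let $u$ be an equilibrium. Let $\iota_t,\omega_t,\delta_t$ be the
probabilities of inspecting, quitting and idling at time $t$. By feasibility,
the sequence $Ec_1^1$ is null, and it dominates $\iota_t(1-\omega_t)$. An
inspection has $c_2^0\ge1$ against quit and $c_2^0\ge-5$ otherwise. Thus
\[
Ec_2^0\ge\iota_t-6\iota_t(1-\omega_t).
\]
Always announcing is feasible and costs $0$. Hence $\iota$ is null, and
$C^{2,0}(u)=0$. It follows that always idling is feasible for the operator.
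This costs her $0$, so $\omega$ is null too.

Take the path given by Proposition \ref{extract} with
$\epsilon_t=\delta_t+\omega_t+Ec_1^1$, and note that $\epsilon-\delta$ is null.
Let $(\tau_t)$ be any plan for this path. Let the inspector deviate by always
inspecting, with $b,r,\gamma$ attaining $J_t,\rho_t,g_t$, and with $\tau=1$
with probability $\tau_t$. For $t\ge2$,
\begin{align*}
Ec_2^1&\le\tau_tg_t-J_t+(2\epsilon_t+\epsilon_{t-1}-3\delta_t),\\
Ec_2^0&\le-\rho_t-\tau_t+(2\epsilon_t+3\omega_t-3\delta_t).
\end{align*}
The averages of both brackets have nonpositive upper limit. So the deviation is
feasible, and the equilibrium inequality gives $\liminf_T\av{\tau+\rho}_T=0$.
If $u$ is strong, it gives $\av{\tau+\rho}_T\to0$.
\qedbox

\head{Machines.}
We use deterministic counter machines with one or two one-way input tapes. Each
tape holds the characteristic sequence of a subset of $\mathbb N$. An
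instruction increments a counter, tests a counter and decrements it if it is
positive, reads a bit and branches, outputs the value of a counter, or halts.
Such machines simulate Turing machines \cite{Minsky}. They can use an input as
an oracle by storing the bits read. In the runs that we simulate, outputs are
positive and are never repeated.

A configuration is coded by a point $\zeta$ of a unit cube. Its coordinates are
the indicator vector of the control state, the number $3^{-k}$ for each counter
with value $k$, the code of the unread part of each tape, and the code $q$ of
the set output so far.

Each outcome of a non-halting instruction is described by a {\it guard} $G$,
which is a box, and an affine map $f$. The guard fixes the control coordinates,
and $f$ sets them to their next values. The coordinate $x$ of the counter or
tape concerned is treated as follows, and all others are unchanged.
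\[
\begin{array}{lll}
\mbox{outcome}&\mbox{guard}&\mbox{map}\\ \hline
\mbox{increment}&&x\mapsto x/3\\
\mbox{counter is zero}&x=1&x\mapsto x\\
\mbox{decrement, or read }0&x\le1/3&x\mapsto3x\\
\mbox{read }1&x\ge2/3&x\mapsto3x-2\\
\mbox{output}&&q\mapsto q+2x
\end{array}
\]
Every $f$ is $3$-Lipschitz, and distinct guards are at distance at least $1/3$.
We write $\zeta^{\rm in}(x)$ or $\zeta^{\rm in}(x,w)$ for the initial
configuration with the indicated tape coordinates.

\head{The system of an arithmetical sentence.}
Write a $\Pi^0_{n+1}$ sentence as $\forall e\,\psi(e)$, where $\psi$ is
$\Sigma^0_n$. Put $S_m=\emptyset^{(m)}$ for $0\le m<n$ and
$S_n=\{e\in\mathbb N:\psi(e)\}$. By Post's theorem \cite{Rogers}, a
$\Sigma^0_n$ set is, uniformly, recursively enumerable in $\emptyset^{(n-1)}$.
So we can compute machines $M_1,\dots,M_n$ such that $M_m$, on input $S_{m-1}$,
runs forever and outputs exactly the elements of $S_m$, once each. Let
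$\alpha_m=[S_m]$. Then $\alpha_0=0$, and the sentence is true if and only if
$\alpha_n=1$.

The system has coordinates $y_0,\dots,y_n$. For each {\it level}
$m=1,\dots,n$ it also has a configuration $\zeta$ of $M_m$, a clock $h$ and a
flag $\chi$; we omit their index $m$. A label selects one of the following
rules at each level:
\[
\begin{array}{lll}
\mbox{step, for an outcome $(G,f)$ of $M_m$:}&\zeta\in G,\ \chi=0,&
\zeta'=f(\zeta),\ h'=h/81;\\
\mbox{restart:}&\chi=1,&\zeta'=\zeta^{\rm in}(y_{m-1}),\ h'=1.
\end{array}
\]
Unprimed letters are coordinates of $\xi$, and primed ones are coordinates of
$\xi'$. The polytope of a label is the set of points of
$[0,1]^d\times[0,1]^d$ that satisfy its rules and the equations $y_0=0$,
$y_n=1$. Empty polytopes are discarded.

The {\it test of level $m$} has the penalties $0$, $\chi$ and $\pm(q-y_m)$, and
the single price $h/100$. In the next two propositions, $\rho$ and $g$ refer to
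this test. The first rests on the fact that the price falls faster than an
error can grow.

\begin{proposition}\label{sound}
For every path and every level $m$ there is a sequence $\tau_t\in\{0,1\}$ with
the following properties, as $T\to\infty$.

\noindent(i) $\av{\tau g}_T\le\av{J+(y_{m-1}-\alpha_{m-1})^2}_T+o(1)$.

\noindent(ii) For every $\epsilon>0$ there is a constant $K$ such that
\[
\av{|y_m-\alpha_m|}_T\le\epsilon+K\av{\tau+\rho}_T+o(1).
\]
\end{proposition}

\Prf
Cut the time axis after each restart of level $m$. This gives {\it blocks}
$\{t_0+1,\dots,t_0+L\}$, where $t_0$ is $0$ or a restart time, and $L$ may be
infinite. The time $t=t_0+1+j$ of a block has {\it age} $j=j(t)$. A block is
{\it long} if $L>\sqrt{t_0}$ and {\it short} otherwise. A short block has
$t_0\ge1$. Call it {\it faithful} if
\begin{equation}\label{faith}
|y_{m-1,t_0}-\alpha_{m-1}|+\sum_{t=t_0+1}^{t_0+L}J_t\le3^{-L-1},
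\end{equation}
and {\it faulty} otherwise. Put $\tau_t=1$ throughout the long blocks and at
the ages $j\ge L/2$ of the faulty blocks. Put $\tau_t=0$ elsewhere.

(i) At positive ages, $h_t\le h_{t-1}/81+J_t$. Hence
$h_t\le81^{-j(t)}+\sum_{s\le t}81^{s-t}J_s$, and
\begin{equation}\label{clock}
\sum_{t\le T}\tau_th_t\le\sum_{t\le T}\tau_t81^{-j(t)}+2\sum_{t\le T}J_t .
\end{equation}
Any block contributes at most $2$ to the first sum on the right. A long block
with $t_0\ge\sqrt T$ has length more than $T^{1/4}$, so at most
$\sqrt T+T^{3/4}+2$ long blocks meet $[1,T]$. These blocks and the block
containing $T$ therefore contribute $o(T)$.

A faulty block inside $[1,T]$ contributes at most
$2\cdot81^{-L/2}=2\cdot9^{-L}$. One of the two terms on the left of
(\ref{faith}) exceeds $3^{-L}/6$, so
\[
2\cdot9^{-L}\le72\Big((y_{m-1,t_0}-\alpha_{m-1})^2+
\sum_{t=t_0+1}^{t_0+L}J_t\Big).
\]
Summing over these blocks, we bound (\ref{clock}) by
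$74\sum_{t\le T}\big(J_t+(y_{m-1,t}-\alpha_{m-1})^2\big)+o(T)$. As $g=h/100$,
this proves (i).

(ii) Let $\zeta^j$ be the configuration of $M_m$ after $j$ steps on input
$S_{m-1}$, and let $q^j$ be its output coordinate. Since $q^j\to\alpha_m$, the
number $K_0$ of indices $j$ with $|q^j-\alpha_m|>\epsilon$ is finite. We claim
that in a faithful block, for $0\le j<L$,
\begin{equation}\label{shadow}
\|\zeta_{t_0+1+j}-\zeta^j\|\le
3^j\Big(|y_{m-1,t_0}-\alpha_{m-1}|+\sum_{t=t_0+1}^{t_0+1+j}J_t\Big)
\le3^{j-L-1}.
\end{equation}
For $j=0$ this follows from the restart rule. Suppose it holds for some
$j\le L-2$. The rule at time $t_0+1+j$ is a step, and the distance in
(\ref{shadow}) is less than $1/3$. So the guard of this step is the one that
contains $\zeta^j$. The same $3$-Lipschitz map is then applied to both points,
and adding the next jump gives (\ref{shadow}) for $j+1$.

We now sum $|q_t-\alpha_m|$ over $t\le T$.
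\begin{itemize}
\item A faithful block contributes at most $\epsilon L+K_0+1$, by
(\ref{shadow}).
\item A faulty block inside $[1,T]$ contributes at most $L$, which is at most
$1$ plus twice the sum of $\tau_t$ over the block.
\item In a long block, $|q_t-\alpha_m|\le1=\tau_t$.
\item A short block unfinished at time $T$ contributes at most $\sqrt T$.
\end{itemize}
Every finished block ends at a time with $\rho_t=\chi_t=1$. Therefore
\[
\av{|q-\alpha_m|}_T\le\epsilon+2\av{\tau}_T+(K_0+1)\av{\rho}_T+o(1).
\]
Since $|y_m-q|\le\rho$, (ii) holds with $K=K_0+2$.
\qedbox

\begin{proposition}\label{honest}
If $\alpha_n=1$, there is a path with $J\equiv0$ and $y_m\equiv\alpha_m$ for
all $m$ that is stable for the test of every level.
\end{proposition}

\Prf
Choose a sequence $(L_k)$ in which every positive integer occurs infinitely
often. Divide time into epochs, the $k$th of which consists of blocks of length
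$L_k$ and ends at a time $T_k$, where $T_{k-1}/T_k\to0$. In a block of length
$L$, each level $m$ starts from $\zeta^{\rm in}(\alpha_{m-1})$ and $h=1$,
performs $L-1$ steps of the true run of $M_m$, and restarts. Put
$y_m\equiv\alpha_m$ and $\xi_t'=\xi_{t+1}$. All the rules are satisfied.

Fix a level $m$ and a plan $\tau$. Then $\tau g$ is null. Fix $L$, and let
$k\to\infty$ along the indices with $L_k=L$. In these epochs
$g\ge81^{-L}/100$, so $\av{\tau}_{T_k}\to0$. With $q^j$ as above, it follows
that
\[
\liminf_T\av{\tau+\rho}_T\le\frac1L\Big(1+\sum_{j<L}|q^j-\alpha_m|\Big).
\]
The right side tends to $0$ as $L\to\infty$.
\qedbox

\noindent{\bf Proof of Theorem \ref{arith}(i):}
Take $n=1$ and the two-player game of the test of level 1. If $\alpha_1=1$,
Proposition \ref{honest} gives a stable path. Conversely, take a stable path.
As $y_0\equiv\alpha_0$, the sequence $\tau$ of Proposition \ref{sound} is a
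plan. As $y_1\equiv1$, part (ii) of that proposition gives
$|1-\alpha_1|\le\epsilon$ for every $\epsilon>0$. Now apply Proposition
\ref{two}.
\qedbox

\noindent{\bf The referees.}
For several levels we need to forbid a set ${\cal F}$ of action profiles while
leaving everyone a safe action. We add three {\it referees}, indexed modulo
$3$, with actions $0,{\sf L},{\sf R}$. Let $\one_{\cal F}$ indicate that the
profile of the other players lies in ${\cal F}$. Referee $i$ has the bound $0$
and the costs
\[
c_i^0=\one_{\cal F}\,\one\{a_i=0\},\qquad
c_i^1=\one_{\cal F}\big(\one\{a_i={\sf R},\ a_{i+1}\ne0\}
+\one\{a_i=a_{i-1}={\sf L}\}\big).
\]
The action $0$ is safe. The referees do not affect the costs of the other
players.

\begin{proposition}\label{referee}
In every equilibrium, the probabilities $\epsilon_t$ of ${\cal F}$ at time $t$
form a null sequence.
\end{proposition}

\Prf
At a given time, let $l_i$ and $r_i$ be the probabilities that referee $i$
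plays ${\sf L}$ and ${\sf R}$. Put $p_i=l_i+r_i$ and
$k_i=r_ip_{i+1}+l_il_{i-1}$. Feasibility says that $\epsilon k_i$ is null for
each $i$.

Let referee $i$ deviate to ${\sf R}$ at the times when $p_{i+1}\le l_{i-1}$,
and to ${\sf L}$ at the other times. Since $i-1=i+2$ modulo $3$,
\[
\min(p_{i+1},l_{i-1})^2\le p_{i+1}l_{i+2}
=r_{i+1}l_{i+2}+l_{i+1}l_{i+2}\le k_{i+1}+k_{i+2}.
\]
Her expected constraint cost is thus at most
$\sqrt{\epsilon(k_{i+1}+k_{i+2})}$, which is null by Jensen's inequality. The
deviation is feasible and costs $0$. So in the equilibrium $\epsilon(1-p_i)$ is
null.

If no referee plays $0$, then either one of them plays ${\sf R}$ or all play
${\sf L}$. Hence $\sum_i(1-p_i)+\sum_ik_i\ge1$ at all times. Multiplying by
$\epsilon_t$ proves the claim.
\qedbox

\noindent{\bf Proof of Theorem \ref{arith}(ii):}
The operator has only the moves of the system. Her cost is zero and she has no
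constraints. There is an inspector $(m,\sigma)$ for each level $m$ and each
sign $\sigma=\pm1$. She either announces a label or makes an inspection
$(b,r,s,\tau)$. Here $b$ and $\tau$ are as before, $r$ is a penalty of level
$m$, and $s=\pm1$. For an announcement we set $b,r,s,\tau$ to zero. Her bounds
are $0$ and her costs are
\[
c^0=\sigma y_m-r(\nu)-\tau,\qquad
c^1=\tau h/100-b\cdot\Delta-s\,y_{m-1},\qquad c^2=s,
\]
where $y_m$, $y_{m-1}$ and the clock $h$ of level $m$ are coordinates of $\nu$.
Announcing is safe. Add the three referees for the set ${\cal F}$ of profiles
in which some inspector does not announce the operator's label. This is a
rational borderline game with $2n+4$ players.

Suppose $\alpha_n=1$. Let the operator play the path of Proposition
\ref{honest}, let the inspectors announce its labels, and let the referees play
$0$. This is feasible. Neither the operator nor a referee can gain, and
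inspector $(m,\sigma)$ has cost $\sigma\alpha_m$. Consider a feasible deviation
of hers, in which $\tau$ has mean $\tau_t$ at time $t$. For $t\ge2$,
\[
\tau_tg_t=Ec^1+\alpha_{m-1}Ec^2,\qquad
Ec^0\ge\sigma\alpha_m-\rho_t-\tau_t .
\]
As $\alpha_{m-1}\ge0$, the sequence $(\tau_t)$ is a plan. By stability, the
deviation costs at least $\sigma\alpha_m$. So we have an equilibrium.

Conversely, take any equilibrium. Propositions \ref{referee} and \ref{extract}
give a path for which $\epsilon_t$ is null. We prove by induction on $m$ that,
along this path,
\begin{equation}\label{pin}
\av{y_m}_T\to\alpha_m .
\end{equation}
This is trivial for $m=0$. Assume it for $m-1$. Inspector $(m,\sigma)$ inspects
with probability at most $\epsilon_t$, so her equilibrium cost is
\[
C^*=\limsup_T\av{\sigma y_m}_T .
\]
Let her deviate by always inspecting. She takes $b,r$ attaining $J_t,\rho_t$,
takes $\tau_t$ from Proposition \ref{sound}, and randomizes $s$ with mean
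$s_t=y_{m-1,t}-\alpha_{m-1}$. By the induction hypothesis $\av{s}_T\to0$, so
her second constraint holds. Up to null sequences,
\[
Ec^1=\tau_tg_t-J_t-s_t^2-\alpha_{m-1}s_t,\qquad
Ec^0=\sigma y_{m,t}-\rho_t-\tau_t .
\]
Her first constraint therefore holds by Proposition \ref{sound}(i). The
equilibrium inequality now gives
\[
\limsup_T\av{\sigma y_m-\rho-\tau}_T\ge C^* .
\]
Since $\rho+\tau\ge0$, along a sequence of horizons attaining this upper limit
we have $\av{\rho+\tau}_T\to0$ and $\av{\sigma y_m}_T\to C^*$. By Proposition
\ref{sound}(ii), $\av{y_m}_T\to\alpha_m$ along the same sequence. Hence
$C^*=\sigma\alpha_m$. For $\sigma=1$ this identifies the upper limit of
$\av{y_m}_T$, and for $\sigma=-1$ the lower limit. This proves (\ref{pin}). As
$y_n\equiv1$, we conclude that $\alpha_n=1$.

Every sentence of arithmetic can be put effectively in $\Pi^0_{n+1}$ form for
some $n\ge1$, and the set of true sentences is not arithmetical \cite{Rogers}.
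This gives the last assertion.
\qedbox

\noindent{\bf The system of a $\Sigma^1_1$ set.}
Let ${\cal A}$ be a $\Sigma^1_1$ family of subsets of $\mathbb N$. By Kleene's
normal form \cite{Rogers} there is a decidable predicate $Q$ such that
$S\in{\cal A}$ if and only if some $F:\mathbb N\to\mathbb N$ satisfies
$Q(S|k,F|k)$ for all $k$. Here $|k$ denotes the first $k$ terms. Represent $F$
by the infinite set $W=\{F(1),F(1)+F(2),\dots\}$.

Let $M$ be a machine that reads two tapes $S,W$ alternately, and halts when the
bits read reveal a failure of $Q$. Every infinite run of $M$ reads both tapes
entirely, and
\begin{equation}\label{normal}
S\in{\cal A}\iff M\mbox{ runs forever on $(S,W)$ for some infinite }W .
\end{equation}
The system has coordinates $x,w,z,\lambda$ and a configuration $\zeta$ of $M$.
Its labels are the following rules, each with the additional equations $x'=x$
and $w'=w$:
\[
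\begin{array}{lll}
\mbox{step $(G,f)$:}&\zeta\in G,\ z\ge1-\lambda/3,&
\zeta'=f(\zeta),\ z'=z,\ \lambda'=\lambda/3;\\
\mbox{restart:}&1-\lambda\le z\le1-2\lambda/3,&
\zeta'=\zeta^{\rm in}(x,w),\ z'=z-1+5\lambda/3,\ \lambda'=1.
\end{array}
\]
The penalties are $0$ and $\pm(x-\theta)$. The prices are $\lambda$ and the
coordinate of $\zeta$ that holds the unread part of the second tape.

The coordinate $z$ is an odometer. Put $\phi_0(z)=z/3$ and
$\phi_1(z)=(z+2)/3$; these maps have disjoint images on $[0,1]$. The
{\it address} of $z$ is the longest finite or infinite binary word
$a_1a_2\dots$ such that $z\in\phi_{a_1}\cdots\phi_{a_k}([0,1])$ for each of its
prefixes.

On a path without jumps, consider a block that follows a restart and consists
of $j$ steps and a restart. At its end $\lambda=3^{-j}$. The restart rule then
says that $z=\phi_1^j\phi_0(\tilde z)$ and $z'=\phi_0^j\phi_1(\tilde z)$ for
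some $\tilde z\in[0,1]$. So the block replaces a prefix $1^j0$ of the address
by $0^j1$. That is, it adds one in binary, least significant digit first.

\begin{proposition}\label{odometer}
For $\theta=[S]$, there is a strongly stable path if and only if
$S\in{\cal A}$.
\end{proposition}

\Prf
Let $W$ be as in (\ref{normal}). Start from $x=\theta$, $w=[W]$, $z=0$,
$\lambda=1$ and $\zeta=\zeta^{\rm in}(x,w)$, and proceed without jumps. Block
number $k=0,1,\dots$ has as many steps as there are trailing ones in the binary
expansion of $k$. All the rules are satisfied, and $\rho\equiv0$.

At most $T2^{-j}$ of the times $t\le T$ have age $j$. The value $g_t$ depends
only on the age of $t$, and it is positive because $W$ is infinite. Let
$\kappa_j>0$ be its minimum over the ages $0,\dots,j$. For any plan,
\[
\av{\tau}_T\le\av{\tau g}_T/\kappa_j+2^{-j}\qquad\mbox{for all }j,
\]
and $\tau g$ is null. So $\tau$ is null and the path is strongly stable.

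Conversely, take a strongly stable path. The sequence $\tau=J$ is a plan, so
$J$ and $\rho$ are null. The space of all paths is compact and metrizable. Let
$\mu$ be a weak limit point, as $T\to\infty$, of the uniform distributions on
the first $T$ shifts of our path. Then $\mu$ is shift invariant. The continuous
nonnegative functions $J_2$ and $\rho_1$ have integral zero. So $\mu$-almost
every path has $J\equiv0$ and $x\equiv\theta$.

We claim that $p=\mu(g_1=0)$ is zero. Suppose $p>0$. The sets $\{g_1<1/k\}$ are
open and have measure at least $p$. Hence there are $T_1<T_2<\cdots$ such that,
on our path, $g_t<1/k$ for at least $pT_k/2$ of the times $t\le T_k$. Let
$k(t)=\min\{k:t\le T_k\}$ and $\tau_t=\one\{g_t<1/k(t)\}$. Then
$\tau_tg_t\to0$, so $\tau$ is a plan. But $\av{\tau}_{T_k}\ge p/2$ for all $k$,
which contradicts strong stability.

By invariance, almost every path has both prices positive at all times. Almost
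every path also restarts infinitely often. Indeed, a path without jumps that
restarts finitely often has $\lambda_t\to0$. By Fatou's lemma and invariance,
\[
\mu(\lambda_t\to0)\le\mu(\lambda_1<\delta)\qquad\mbox{for every }\delta>0,
\]
and the right side tends to $0$ with $\delta$.

Fix one path with all these properties. Its blocks have unbounded lengths. For
if all of them had fewer than $k$ steps, then the integer represented by the
first $k$ letters of the address of $z$, with missing letters read as $0$,
would increase forever.

Each block after the first starts from the same point
$\zeta^{\rm in}(\theta,w)$, and the guards are disjoint. So the step rules can
be applied to this point forever, and the coordinate of the second tape stays
positive. The outcomes used form an infinite run of $M$ whose first tape is
$S$. This run reads infinitely many bits from the second tape; let $W$ be the
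set that they define. After $k$ reads, the coordinate of that tape equals
\[
3^k\big(w-[W\cap\{1,\dots,k\}]\big)\in(0,1].
\]
Hence $w=[W]$ and $W$ is infinite. By (\ref{normal}), $S\in{\cal A}$.
\qedbox

\noindent{\bf The upper bound.}
The definition of an equilibrium quantifies over all deviations. We show that
quantifiers over integers suffice.

\begin{proposition}\label{upper}
For rational games satisfying (A1), the statements ``$u$ is an equilibrium''
and ``$u$ is a strong equilibrium'' are arithmetical in the game and in a
sequence of integers coding $u$.
\end{proposition}

\Prf
Feasibility of $u$ and the numbers $C^{i,0}(u)$ are arithmetical in $u$. Fix
$i$ and a rational $V_i^0<C^{i,0}(u)$. For a policy $v$ of player $i$, let
$Z_T(v)$ be the vector with coordinates
\[
Z_T^j(v)=T\big(C_T^{i,j}([u_{-i}|v])-V_i^j\big),\qquad0\le j\le B_i .
\]
A feasible $u$ fails to be an equilibrium exactly when, for some such $i$ and
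$V_i^0$,
\begin{equation}\label{dev}
\exists v\ \forall j:\quad\limsup_TZ_T^j(v)/T\le0 .
\end{equation}
By independence, $Z_T(v)$ depends on $v$ only through the laws of the pairs
$(X_i^t,A_i^t)$. Any policy, and any lottery over policies, has the same such
laws as some Markov policy \cite{DS}. So we may let $v$ range over the compact
set of Markov policies. We show that (\ref{dev}) is equivalent to
\begin{equation}\label{approx}
\forall k\ \exists T_k\ \exists v^k\ \forall T\ge T_k\ \forall j:
\quad Z^j_T(v^k)\le T/k .
\end{equation}
This suffices. By compactness, $v^k$ exists if and only if each finite set of
these inequalities can be met within every positive rational tolerance by
finitely many rational decision rules. That is an arithmetical statement.

Clearly (\ref{dev}) implies (\ref{approx}). For the converse, choose times
\[
t_{1,1}<t_{2,1}<t_{2,2}<\dots<t_{k,1}<\dots<t_{k,k}<\cdots,
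\]
each at least twice the preceding one, with $t_{k,1}\ge\max(T_k,T_{k+1})$ and
$t_{k,1}\ge k\,t_{k-1,k-1}$. Let $v$ start with $v^1$ and switch from $v^k$ to
$v^{k+1}$ after a time drawn uniformly from $t_{k,1},\dots,t_{k,k}$.

By (A1), two laws of the state that are driven by the same Markov policy
approach each other at a uniform geometric rate. Hence a switch from $v^k$ to
$v^{k+1}$ after time $t\le T$ changes $Z_T$ by $Z_T(v^{k+1})-Z_T(v^k)+O(t)$.
Let $t_{k,1}\le T<t_{k+1,1}$. The first $k-1$ switching times sum to at most
$2T/k$. The possible $k$th switching times that do not exceed $T$ sum to at
most $2T$, and each has probability $1/k$. Therefore
\begin{equation}\label{glue}
Z_T(v)=(1-p)Z_T(v^k)+pZ_T(v^{k+1})+O(T/k),
\end{equation}
where $p$ is the probability that the $k$th switching time is at most $T$. This
proves (\ref{dev}).

For strong equilibria, the upper limit for $j=0$ in (\ref{dev}) becomes a lower
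limit. The corresponding form of (\ref{approx}) is: for every $k$ there is
$T_k$ such that, for arbitrarily large $T'$, some Markov policy $v^k$ satisfies
\[
Z^0_{T'}(v^k)\le T'/k,\qquad Z_T^j(v^k)\le T/k\quad(T\ge T_k,\ j\ge1).
\]
This is again necessary and arithmetical. To see that it is sufficient, fix all
the $T_k$ first. Having chosen $t_{k-1,k-1}$, choose $v^k$ with a horizon
$T'_k\ge t_{k-1,k-1}$, and then take $t_{k,1}>T'_k$. By (\ref{glue}), $v$
satisfies the constraints and $Z^0_{T_k'}(v)\le O(T'_k/k)$.
\qedbox

\noindent{\bf Proof of Theorem \ref{analytic}:}
Part (ii) follows from Proposition \ref{upper} by quantifying over $u$.

For (i), identify finite sequences of integers with elements of $\mathbb N$.
The trees that have an infinite branch form a $\Sigma^1_1$ family of infinite
subsets of $\mathbb N$, and this family is not Borel
\cite[Section 27]{Kechris}. Let ${\cal A}$ consist of these trees and of the
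singletons $\{e\}$, where $e$ ranges over a $\Sigma^1_1$-complete set of
integers. Then ${\cal A}$ is $\Sigma^1_1$ and not Borel.

Let $\Gamma_\theta$ be the two-player game of the system and test built from
${\cal A}$. The parameter enters only $c_2^0$, and it does so affinely. By
Propositions \ref{two} and \ref{odometer},
\[
[S]\in\Theta\iff S\in{\cal A}.
\]
The map $S\mapsto[S]$ is continuous, so $\Theta$ is not Borel. The map
$e\mapsto2\cdot3^{-e}$ reduces a $\Sigma^1_1$-complete set to
$\Theta\cap\mathbb Q$, which is $\Sigma^1_1$ by (ii).
\qedbox

\noindent{\bf Proof of Corollary \ref{cor}:}
By Proposition \ref{upper}, having an equilibrium computable from
$\emptyset^{(n)}$ is an arithmetical property of a rational borderline game. By
Theorem \ref{arith}, having an equilibrium is not. This gives the first claim.

By a theorem of Kleene, an existential quantifier over hyperarithmetical
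sequences, applied to a $\Pi^1_1$ relation, gives a $\Pi^1_1$ relation
\cite[4D.3]{Mos}. So the rational $\theta$ for which $\Gamma_\theta$ has a
hyperarithmetical strong equilibrium form a $\Pi^1_1$ set. It cannot be all of
the $\Sigma^1_1$-complete set $\Theta\cap\mathbb Q$.
\qedbox

\begin{remark}{\rm
(i) The lower bounds need non-stationary policies. Under (A1), the linear
programs of \cite{AAB} express the existence of a stationary equilibrium by a
first-order formula over the real field. That property is therefore
semialgebraic and decidable. In particular, some of the two-player games of
Theorem \ref{arith}(i) have an equilibrium but no stationary one.

\noindent(ii) Theorem \ref{analytic} determines the complexity for strong
equilibria exactly. For the equilibria of \cite{AAB}, our bounds place it
between true arithmetic and $\Sigma^1_1$. We leave open its exact degree, and
whether it is arithmetical for each fixed number of players.
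}\end{remark}

\end{document}
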